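# Dimension-free adaptive importance sampling and control variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much variance reduction can be obtained from evaluations of an integrand when the dimension may exceed the computing budget. Split the coordinates into $k$ blocks, and let $S$ be the sum, over the blocks, of the mean conditional standard deviation of the integrand given the other blocks. For every integrand with a finite fourth moment, we construct an unbiased estimator from $n$ evaluations whose variance, multiplied by $n$, is at most $4S^2$ plus a remainder. The remainder depends only on $n$, $k$ and the fourth central moment, and vanishes slowly, at the rate $n^{-1/(6k+1)}$. No parametric family, smoothness or mixing is assumed. The leading term is asymptotically minimax within a factor of four, and can be exponentially smaller than the crude variance. By contrast, on a family of smooth integrands, conventional adaptive schemes achieve no worst-case reduction when the budget is negligible relative to the dimension. A second algorithm needs only a polynomial start-up budget, given a chain of overlapping integrands, each of which admits a good but unknown product proposal with bounded factors.

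*Keywords:* Importance sampling; Control variates; High dimension; Minimax lower bound; Variance reduction

## 1. Introduction

In adaptive variance reduction, a proposal density and control variates are tuned during the simulation, so that the estimator eventually performs as if good choices had been known beforehand [12,14,17]. Kawai [12] develops such a scheme for the integral

$$\mu:=\int_{(0,1)^d}\Psi(\mathbf u)\,d\mathbf u, \tag{1.1}$$

with $d$ importance sampling parameters and $d$ control variate coefficients. His concluding remarks point to two limitations. The family of proposals must be chosen in advance, and in a dimension such as $10^6$ the parameter search is not expected to repay its cost.

We ask what variance can be reached from evaluations of $\Psi$ alone, with no family specified and with a budget that does not depend on $d$. Learning a proposal and a control variate in the usual way cannot work. When $n=o(d)$, every scheme of that form has asymptotically at least the crude variance on some integrand for which a Gaussian mean shift has zero variance (Theorem 4.5). A different combination of the two techniques does work.

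We first state the main result. Split the coordinates into $k$ blocks. Let $s_j$ be the standard deviation of $\Psi$ in the $j$-th block with the other blocks fixed, and put $S:=\sum_j\mathbb E[s_j]$. If $\Psi$ has a finite fourth central moment $\kappa^4$ and $n\ge6^{6k+1}$, then our unbiased estimator $\mu(n)$ uses at most $n$ evaluations and satisfies

$$n\operatorname{Var}(\mu(n))\le 4S^2+\frac{60\,k^2\kappa^2}{\lfloor n^{1/(6k+1)}\rfloor} \tag{1.2}$$

in every dimension (Theorem 4.1). No algorithm has such a guarantee with a constant below $1$ in place of $4$ (Theorem 4.4).

For comparison, the Efron–Stein inequality [7,19] bounds the crude variance by $\sum_j\mathbb E[s_j^2]$. In (1.2) the expectation is taken before squaring, which matters greatly for rare events. Suppose that an event of probability $P$ occurs when each block falls in an unknown set of measure $P^{1/k}$. The crude relative variance is $P^{-1}-1$, whereas $4S^2/\mu^2\le7k^2$ once $k\ge\ln(1/P)$. Product structure is not needed for such a gain. The leading term is also controlled by the performance of dependent proposals with bounded block conditionals, and of mixtures with any number of components (Corollary 4.2).

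The construction starts from a small table of sampled blocks, all of whose recombinations are evaluated. It then replaces the table by the uniform law, one block at a time. At each step the table serves as a control variate. It removes nearly all the variation due to the other blocks, so that few settings of those blocks need to be visited. We can then afford to estimate $s_j$ at each setting, and to sample in proportion to it.

The remainder in (1.2) becomes small only at very large budgets, and without side information a start-up cost exponential in $k$ is unavoidable (Appendix B.2). Theorem 4.3 reduces this cost to a polynomial when $\Psi$ ends a chain of overlapping integrands, each having a good product proposal with bounded factors. These proposals are unknown, and their factors need only be measurable.

Existing analyses of combined importance sampling and control variates [11,12,14] work with specified variates and proposals. The difficulty of high dimension is well documented [1,2]. The usual remedies look for a low-dimensional structure, with gradients [20,21] or without them [4,22]. Multilevel splitting has a relative variance polylogarithmic in $1/P$ when its Markov kernels mix ideally [6]. Dimension-free query bounds for a different task, exact Gaussian tilting, are the subject of [23]. Table 1 places our results.

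The ingredients of our algorithms are classical. The table average is a generalized U-statistic, studied in [13] as a product-form estimator. The telescoping resembles that of [19] and of multilevel Monte Carlo [8]. The allocation is Neyman's [16], and adaptive inner sample sizes are familiar from nested simulation [5]. The closest idea we know is Heinrich's [10], who allocates samples to the rows of an array by their estimated norms to compute means in mixed-norm spaces. The update in Section 3.2 is a clipped multilevel cross-entropy step for product densities [3,18], related to VEGAS [15]. To our knowledge, the bound (1.2) and its optimality are new.

**Table 1.** Existing approaches and the present results.

| Approach | Main requirement | Role of $d$ |
|---|---|---|
| Parameter search [12,17] | A specified family | Fixed |
| Projection [4,20,21] | A low-dimensional subspace | The subspace must be found |
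| Splitting [6] | Levels and Markov kernels | Enters through mixing |
| Theorem 4.1 | A finite fourth moment, a large budget | None |
| Theorem 4.3 | Assumption 2.2, a polynomial budget | None |

## 2. Problem formulation

An algorithm may evaluate the integrand at points chosen adaptively and at random. The computing budget $n$ bounds the total number of evaluations, pilot runs included. Integrals with no measure indicated are Lebesgue integrals over the relevant cube. We write

$$\sigma^2:=\int(\Psi-\mu)^2,\qquad \kappa^4:=\int(\Psi-\mu)^4 .$$

We denote the standard normal distribution function by $\Phi$, and its componentwise inverse by $\Phi_d^{-1}$.

### 2.1. Proposals and conventional schemes

A *proposal* is a positive probability density $q$ on the cube. We measure it by

$$V(q):=\int\frac{\Psi^2}{q},\qquad V_4(q):=\Big(\int\frac{\Psi^4}{q^3}\Big)^{1/2}.$$

The first quantity is the second moment minimized in [12]. The second is the square root of the corresponding fourth moment. The Gaussian bypass of [12] gives the mean shifts

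$$q_{\boldsymbol\theta}(\mathbf u):=\exp\big(\langle\boldsymbol\theta,\Phi_d^{-1}(\mathbf u)\rangle-\|\boldsymbol\theta\|^2/2\big). \tag{2.1}$$

We call an estimator *conventional* if it has the form

$$\sum_{t=1}^n c_t\,\frac{\Psi(U_t)+h_t(U_t)}{q_t(U_t)}, \tag{2.2}$$

with deterministic weights $c_t$ that sum to one. The proposal $q_t$ and the function $h_t$, which has integral zero, may depend in any measurable way on earlier evaluations, including auxiliary ones. Given the past, $U_t$ has density $q_t$. Both algorithms of [12] are conventional under the Gaussian or exponential bypass, and so are nonparametric schemes of the same form.

### 2.2. Blocks and conditional standard deviations

Write $\mathbf u=(x_1,\dots,x_k)$ with $x_j\in(0,1)^{d_j}$, and let $\lambda_j$ be the uniform law of the $j$-th block. If $z$ specifies all blocks except the $j$-th, then $\Psi(z;y)$ is the value obtained by inserting $y$ as that block. Define

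$$s_j(z):=\big(\operatorname{Var}\Psi(z;Y)\big)^{1/2},\quad Y\sim\lambda_j,\qquad S_j(\Psi):=\int s_j(z)\,dz,\qquad S(\Psi):=\sum_{j=1}^kS_j(\Psi).$$

**Proposition 2.1.** *Let $\Psi$ be square integrable.*

**(i)** *The functional $S_j$ is a seminorm, and $S_j(\Psi)^2\le\int s_j^2\le\sigma^2$.*

**(ii)** *We have $S_j(\Psi)^2=\inf\int(\Psi+h)^2/q$, where the infimum is over all proposals $q$ and all functions $h$ that do not depend on $x_j$.*

Thus $S_j^2$ is the best second moment available from importance sampling and control variates together, when both must ignore the $j$-th block and are otherwise unrestricted.

### 2.3. Tables

A *table* consists of independent entries $X_{j,m}\sim\lambda_j$, with one column for each block $j$. An index vector $a=(a_1,\dots,a_k)$ selects the point $X_a:=(X_{1,a_1},\dots,X_{k,a_k})$. We write $T[f]$ for the average of $f(X_a)$ over all index vectors, so that $\mathbb E\,T[f]=\int f$.

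Let $\widehat\lambda_j$ be the empirical law of column $j$, and put

$$\zeta_j:=\lambda_1\otimes\dots\otimes\lambda_{j-1}\otimes\widehat\lambda_{j+1}\otimes\dots\otimes\widehat\lambda_k,\qquad D_j(z):=\int\Psi(z;y)\,(\lambda_j-\widehat\lambda_j)(dy).$$

Replacing $\widehat\lambda_j$ by $\lambda_j$ for $j=1,\dots,k$ in turn gives, almost surely,

$$\mu=T[\Psi]+\sum_{j=1}^k\int D_j\,d\zeta_j. \tag{2.3}$$

### 2.4. Auxiliary integrands

The following assumption is used only in Section 3.2 and Theorem 4.3. Like the auxiliary parameter of [12], it lets the search find the region where $\Psi$ matters.

**Assumption 2.2.** We know constants $b,K\ge2$ and can evaluate integrands $\Psi_1,\dots,\Psi_J=\Psi$ with $0<\int|\Psi_t|<\infty$. With $\pi_t:=|\Psi_t|/\int|\Psi_t|$ and $\pi_0:=1$, the following hold for $t=1,\dots,J$.

(a) There are probability densities $q^{(t)}_j(x_j)$ with values in $[1/b,b]$ whose product $q^{(t)}$ satisfies $\int\pi_t^4/(q^{(t)})^3\le K^4$.

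(b) We have $\int\sqrt{\pi_{t-1}\pi_t}\ge1/K$.

The densities in (a) are not given to the algorithm. For indicators of nested events, (b) says that each event has conditional probability at least $K^{-2}$ given its predecessor.

## 3. Algorithms

### 3.1. Block replacement

Assume $n\ge6^{6k+1}$, and set

$$\ell:=\lfloor n^{1/(6k+1)}\rfloor,\qquad M:=\ell^6,\qquad N:=\Big\lfloor\frac{(1-1/\ell)\,n}{2k(\ell^5+3\ell^4)}\Big\rfloor .$$

Every draw below uses fresh independent randomness.

**(A)** Draw a table with columns of length $M$, and compute $T[\Psi]$ exactly.

**(B)** For $j\le k$ and $i\le N$, draw $Z_{j,i}$ from $\zeta_j$.

**(C)** For each $(j,i)$, let $\widehat s_{j,i}^{\,2}$ be the average of $\ell^4$ copies of $(\Psi(Z_{j,i};Y)-\Psi(Z_{j,i};Y'))^2$, with $Y,Y'\sim\lambda_j$. Let $\overline s$ be the average of the $kN$ numbers $\widehat s_{j,i}$, and put

$$m_{j,i}:=\ell^4+\lceil\ell^5\,\widehat s_{j,i}/\overline s\rceil,\qquad 0/0:=0.$$

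**(D)** For each $(j,i)$, let $\widehat D_{j,i}$ be the average of $m_{j,i}$ copies of $\Psi(Z_{j,i};Y)-\Psi(Z_{j,i};\widehat Y)$, with $Y\sim\lambda_j$ and $\widehat Y\sim\widehat\lambda_j$.

**(E)** Return

$$\mu(n):=T[\Psi]+\frac1N\sum_{j=1}^k\sum_{i=1}^N\widehat D_{j,i}.$$

The number of evaluations is at most $\ell^{6k}+2kN(\ell^5+3\ell^4)\le n$. Line (C) imitates the optimal proposal of Proposition 2.1 (ii), and the subtracted term in line (D) imitates the optimal control variate. No gradient or optimization is involved.

### 3.2. Weighted tables

Under Assumption 2.2, the enumeration in line (A) can be avoided. Put $B:=b^2$, and let $\Pi$ be the projection onto $[1/B,B]$. We use the parameters

$$\Lambda:=\lceil K^{C_1}\rceil,\qquad M_0:=\lceil(kJK/\delta)^{C_2}\rceil,\qquad M_1:=\Big\lfloor\frac{n}{2\Lambda k(2+\lceil\log_2k\rceil)}\Big\rfloor,$$

where $\delta\in(0,1/2)$ is a failure probability and $C_1,C_2$ depend only on $b$.

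Each column carries weights $\rho_j(m)\in[1/B,B]$. Let $r_j$ be $\rho_j$ divided by its average. Then $r(a):=\prod_jr_j(a_j)$ is a density with respect to the uniform law on index vectors.

To *update* a set $I$ of columns, of common length $M$, with the integrand $\Psi_t$, draw $\Lambda|I|M$ index vectors $a^i$ from $r$. Put $y_i:=|\Psi_t(X_{a^i})|/r(a^i)$ and

$$\rho_j(m)\leftarrow\Pi\bigg[\frac{M\sum_iy_i\,\mathbb 1(a^i_j=m)}{\sum_iy_i}\bigg],\qquad j\in I. \tag{3.1}$$

If the denominator vanishes, set these weights to one.

**(F)** Draw a pilot table with columns of length $M_0$ and unit weights. Update all its columns with $\Psi_1$, then with $\Psi_2$, and so on up to $\Psi_J$.

**(G)** Draw an independent main table with columns of length $M_1$ and unit weights. Halve $\{1,\dots,k\}$ repeatedly to obtain a binary tree of subsets, and visit its nodes, children before parents. At the node $I$, form a hybrid table from the main columns $j\in I$ and the pilot columns $j\notin I$, each with its current weights. Update $I$ on this table with $\Psi$.

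**(H)** Return the average $\widetilde\mu(n)$ of $\Psi(X_a)/r(a)$ over $kM_1$ draws from $r$ on the main table.

## 4. Convergence analysis

All proofs are in Appendix A.

### 4.1. Finite computing budget

**Theorem 4.1.** *Let $\kappa<\infty$ and $n\ge6^{6k+1}$. Whatever the block dimensions, the estimator of Section 3.1 is unbiased, and*

$$n\operatorname{Var}(\mu(n))\le4S(\Psi)^2+\varepsilon_n,\qquad\varepsilon_n:=\frac{60\,k^2\kappa^2}{\lfloor n^{1/(6k+1)}\rfloor}.$$

The next result compares the estimator with proposals that it never sees.

**Corollary 4.2.** *Assume the conditions of Theorem 4.1.*

**(i)** *If a proposal $q$ satisfies $q\le b\int q\,dx_j$ for every $j$, then*

$$n\operatorname{Var}(\mu(n))\le4bk^2\,V(q)+\varepsilon_n .$$

**(ii)** *Form the blocks by assigning each coordinate to one of them independently and uniformly, empty blocks being allowed. Let $q$ be any mixture of proposals $\prod_{i=1}^dq_i(u_i)$, each a product of densities with $\sum_i(\int q_i^3-1)\le k$. Then*

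$$n\operatorname{Var}(\mu(n))\le7k^2\,V_4(q)+\varepsilon_n. \tag{4.1}$$

**(iii)** *Write $\Psi=F\circ\Phi_d^{-1}$, and run the algorithm on $F\big(k^{-1/2}\sum_j\Phi_d^{-1}(x_j)\big)$, with $x_j\in(0,1)^d$. Then (4.1) holds for every mixture $q$ of shifts (2.1) with $\|\boldsymbol\theta\|^2\le k/3$.*

**(iv)** *Apply the algorithm to $(\Psi(\mathbf u)+\Psi(\mathbf 1-\mathbf u))/2$, which doubles the number of evaluations. Then (i)–(iii) hold with $\Psi+h$ in place of $\Psi$ in $V$ and $V_4$, for every square integrable $h$ with $h(\mathbf 1-\mathbf u)=-h(\mathbf u)$.*

The class in (i) is closed under mixtures. It contains every density whose logarithm changes by at most $\ln b$ when one block changes, however many modes it has. Part (ii) covers product proposals of any functional form. Part (iv) covers the linear variates $\langle\boldsymbol\xi,\mathbf u-\mathbf 1/2\rangle$ when they are applied before the change of measure, which is the order discussed in [12, Appendix B.1].

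Under Assumption 2.2, a polynomial budget is enough.

**Theorem 4.3.** *Suppose that Assumption 2.2 holds. There are constants $C_1,C_2,C$, depending only on $b$, with the following property. If $\delta\in(0,1/2)$ and $n\ge(kJK/\delta)^C$, then the algorithm of Section 3.2 makes at most $n$ evaluations of $\Psi_1,\dots,\Psi_J$ in total, and $\widetilde\mu(n)$ is unbiased. Moreover, there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$n\,\mathbb E\big[(\widetilde\mu(n)-\mu)^2\,\mathbb 1_{\mathcal E}\big]\le K^Ck^2\ln(2k)\Big(\int|\Psi|\Big)^2 .$$

We have not optimized $C$, and the proof gives a large value.

### 4.2. Infinite computing budget

Fix block dimensions $d_j\ge1$. For $\mathbf a\in(0,\infty)^k$ and $\kappa_0>0$, consider the integrands with $\kappa\le\kappa_0$ and $S_j(\Psi)\le a_j$ for all $j$. Let $\mathcal R_n(\mathbf a,\kappa_0)$ be the minimax mean squared error over this class, among all algorithms with budget $n$, biased or not.

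**Theorem 4.4.** *For every $k$ and every $\mathbf a\in(0,\infty)^k$,*

$$\Big(\sum_ja_j\Big)^2\le\sup_{\kappa_0}\liminf_{n\to\infty}n\mathcal R_n(\mathbf a,\kappa_0)\le\sup_{\kappa_0}\limsup_{n\to\infty}n\mathcal R_n(\mathbf a,\kappa_0)\le4\Big(\sum_ja_j\Big)^2 .$$

Finally, we show that it is necessary to leave the form (2.2).

**Theorem 4.5.** *Fix $H>0$, and consider the integrands $\Psi=q_{\boldsymbol\theta}$ with $\|\boldsymbol\theta\|^2=H$, which have $\mu=1$ and $\sigma^2=e^H-1$. Along any sequence with $n/d\to0$, conventional estimators $\widehat\mu$ with budget $n$ satisfy*

$$\liminf\ \sup_{\|\boldsymbol\theta\|^2=H}n\operatorname{Var}(\widehat\mu)\ge e^H-1 .$$

## 5. Illustrations

The following are exact calculations with the leading term of Theorem 4.1. They describe the limit $n\to\infty$, uniformly in $d$, and are not simulation results.

First take the integrands of Theorem 4.5, split as in Corollary 4.2 (iii). They factor over the blocks, and $4S^2=4k^2(e^{H/k}-1)$. Table 2 compares the two kinds of estimator when $n\to\infty$ and $n/d\to0$.

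**Table 2.** Limiting worst-case value of $n$ times the variance.

| $H$ | Conventional, at least | Block replacement, at most |
|---|---|---|
| 9 | $8.1\times10^3$ | $502$ with $k=6$ |
| 16 | $8.8\times10^6$ | $1582$ with $k=10$ |
| 25 | $7.2\times10^{10}$ | $3862$ with $k=16$ |

Next let $F$ be the indicator of any measurable subset of a union of $m$ unknown half-spaces $\{\langle\mathbf v_i,\mathbf z\rangle\ge R\}$, where $\|\mathbf v_i\|=1$ and $R\ge1$. The equal mixture $q$ of the shifts $R\mathbf v_i$ is at least $e^{R^2/2}/m$ on the union. Hence

$$V_4(q)\le m^2e^{-R^2}\le8\pi R^2\,(m\Phi(-R))^2.$$

Suppose that $\mu$ is at least a fixed fraction of the union bound $m\Phi(-R)$. With $k=\lceil3R^2\rceil$, the limiting relative variance is then $O(R^6)$, whatever the dimension, the number of half-spaces and the shape of the subset.

## 6. Concluding remarks

We have determined, within a factor of four, the best asymptotic variance that can be guaranteed in terms of the block quantities $S_1,\dots,S_k$ under a fourth-moment bound. The budget at which this guarantee takes effect does not depend on the dimension.

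The main limitation is the size of that budget. For an event of probability $P$, the remainder $\varepsilon_n$ falls below $k^2P^2$ only when $n$ is about $(60P^{-3/2})^{6k+1}$. Theorem 4.1 therefore describes what is achievable in principle, and we make no claim about practical performance. We do not know whether a budget polynomial in $1/P$ and $2^k$ suffices in general.

Two other questions remain. The best constant lies between $1$ and $4$. Also, a poor choice of blocks can make $4S^2$ as large as $4k^2\sigma^2$, so it would be useful to select the blocks from the data.

## Appendix A. Proofs

We use two published inequalities.

- *Efron–Stein* [7,19]. The variance of a function of independent variables is at most the sum of its expected conditional variances in each variable. In particular, it is at most $Nc^2/4$ if changing any one of the $N$ variables changes the function by at most $c$.
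- *Van Trees* [9]. Let an observation on a finite set have positive probabilities that are smooth in a real parameter $\theta$, with Fisher information $\mathcal I(\theta)$. Let $\theta$ have a smooth, compactly supported prior density with finite Fisher information $\mathcal I_0$. Then every estimator $\widehat\psi$ of a smooth function $\psi(\theta)$ satisfies $\mathbb E(\widehat\psi-\psi(\theta))^2\ge(\mathbb E\psi'(\theta))^2/(\mathbb E\,\mathcal I(\theta)+\mathcal I_0)$.

**Lemma A.1.** **(i)** *If all columns have length $M$, then $\operatorname{Var}T[f]\le M^{-1}\int f^2$.*

**(ii)** *Let $q=\prod_jq_j(x_j)$ be a product of positive densities bounded by $b$. If all columns have length at least $M\ge bk$, then $\operatorname{Var}T[f]\le(2bk/M)\int f^2/q$.*

**Proof.** (i) For an index vector $a$, average $f$ over the $M$ points with indices $(a_1+m,\dots,a_k+m)$ modulo $M$. These points are independent and uniform, so the average has variance at most $M^{-1}\int f^2$. Now $T[f]$ is the mean of these averages over $a$, and the variance is convex.

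(ii) Let $f_I$ be the integral of $f$ over the blocks outside $I$. If $a$ and $a'$ agree exactly on $I$, then $\mathbb E[f(X_a)f(X_{a'})]=\int f_I^2$. The proportion of such pairs is at most $M^{-|I|}$. The Cauchy–Schwarz inequality gives $\int f_I^2\le b^{|I|}\int f^2/q$. Hence

$$\operatorname{Var}T[f]\le\sum_{I\ne\emptyset}M^{-|I|}\int f_I^2\le\big((1+b/M)^k-1\big)\int\frac{f^2}q\le\frac{2bk}M\int\frac{f^2}q.\qquad\square$$

**Proof of Proposition 2.1.** Part (i) follows from Minkowski's inequality, Jensen's inequality and the law of total variance. For (ii), integrate first in $x_j$ and apply the Cauchy–Schwarz inequality:

$$\int(\Psi+h)^2/q\ge\int s_j^2/q\ge S_j(\Psi)^2.$$

The bound is approached with $h=-\int\Psi\,dx_j$ and $q$ proportional to $s_j+\eta$, as $\eta\downarrow0$. $\square$

**Proof of Theorem 4.1.** Let $\mathcal G$ be the $\sigma$-field generated by lines (A)–(C). We use repeatedly that, unconditionally, $Z_{j,i}$ is uniform and independent of column $j$.

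*Step 1: the conditional mean.* We have

$$\mathbb E[\mu(n)\mid\mathcal G]=T[\Psi]+N^{-1}\sum_{j,i}D_j(Z_{j,i}).$$

Given the table, the summands are independent, and the right side has mean $\mu$ by (2.3). This proves unbiasedness. Since $\mathbb E D_j(Z_{j,i})^2=M^{-1}\int s_j^2$, it also gives

$$\operatorname{Var}\big(\mathbb E[\mu(n)\mid\mathcal G]\big)\le\frac{k\sigma^2}{NM}. \tag{A.1}$$

*Step 2: the conditional variance.* Given $\mathcal G$, one difference in line (D) has second moment

$$w_{j,i}:=\frac1M\sum_{m=1}^M\int\big(\Psi(Z_{j,i};y)-\Psi(Z_{j,i};X_{j,m})\big)^2dy .$$

The definition of $m_{j,i}$ gives $m_{j,i}\ge\ell^4$ and $\widehat s_{j,i}^{\,2}/m_{j,i}\le\widehat s_{j,i}\,\overline s/\ell^5$. Therefore

$$\operatorname{Var}(\mu(n)\mid\mathcal G)\le\frac1{N^2}\sum_{j,i}\frac{w_{j,i}}{m_{j,i}}\le\frac{k}{N\ell^5}\bigg(\overline s^{\,2}+\frac{\ell}{kN}\sum_{j,i}\big|w_{j,i}-\widehat s_{j,i}^{\,2}\big|\bigg). \tag{A.2}$$

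Given $Z_{j,i}$, the variables $\widehat s_{j,i}^{\,2}$ and $w_{j,i}$ are averages of $\ell^4$ and of $\ell^6$ independent identically distributed terms, respectively. In both cases a term has conditional mean $2s_j(Z_{j,i})^2$. Its unconditional second moment is at most

$$\mathbb E\big(\Psi(Z_{j,i};Y)-\Psi(Z_{j,i};Y')\big)^4\le16\kappa^4,$$

where Jensen's inequality is used in the case of $w_{j,i}$. Hence

$$\mathbb E\big|w_{j,i}-\widehat s_{j,i}^{\,2}\big|\le4\kappa^2(\ell^{-2}+\ell^{-3}). \tag{A.3}$$

*Step 3: the normalizer.* Jensen's inequality, applied given $Z_{j,i}$, shows that $\mathbb E\,\widehat s_{j,i}\le\sqrt2\,S_j$. Also $\mathbb E\,\widehat s_{j,i}^{\,2}\le2\sigma^2$.

Fix $j$. Given the table, the $\widehat s_{j,i}$ are independent and identically distributed with mean $T[g]$. Here $g(x_{j+1},\dots,x_k)$ is the expectation of $\widehat s_{j,i}$ given these blocks of $Z_{j,i}$, so $\int g^2\le2\sigma^2$. By Lemma A.1 (i), the variance of $N^{-1}\sum_i\widehat s_{j,i}$ is at most $2\sigma^2(N^{-1}+M^{-1})$. By convexity the same bound holds for $\overline s$. Thus

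$$\mathbb E\,\overline s^{\,2}\le2S^2/k^2+2\sigma^2(N^{-1}+M^{-1}). \tag{A.4}$$

*Step 4: the constants.* We have $\ell\ge6$ and $n\ge\ell^{6k+1}\ge k\ell^7$, so $N\ge\lfloor5\ell^2/18\rfloor\ge\ell$. Consequently

$$\gamma:=\frac n{2kN\ell^5}\le\frac{(1+1/\ell)(1+3/\ell)}{1-1/\ell}\le1+\frac{6.6}\ell\le2.1 .$$

Combining (A.1)–(A.4) with $\sigma\le\kappa$ gives

$$n\operatorname{Var}(\mu(n))\le2k^2\gamma\bigg(\frac{2S^2}{k^2}+\kappa^2\Big(\frac7\ell+\frac4{\ell^2}+\frac2{\ell^6}\Big)\bigg)\le4\gamma S^2+\frac{16\gamma k^2\kappa^2}\ell .$$

Since $S\le k\kappa$, the right side is at most $4S^2+(26.4+33.6)k^2\kappa^2/\ell$. $\square$

**Proof of Corollary 4.2.** (i) The proposal $\int q\,dx_j$ does not depend on $x_j$ and is at least $q/b$. Proposition 2.1 (ii) gives $S_j^2\le bV(q)$.

(ii) Write $q=\int q^c\,\nu(dc)$ and $w:=\Psi/q$. Let $Q^c_j$ be the product of the factors of $q^c$ that fall in block $j$. The Cauchy–Schwarz inequality in $x_j$, followed by Jensen's inequality in the other blocks, gives

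$$\int\Big(\int(q^cw)^2dx_j\Big)^{1/2}dz\le\Big(\int(Q^c_j)^3\Big)^{1/4}\Big(\int q^cw^4\Big)^{1/4}.$$

Since $\Psi=\int q^cw\,\nu(dc)$ and $s_j^2\le\int\Psi^2dx_j$, Minkowski's integral inequality yields

$$S_j(\Psi)\le\int\Big(\int(Q^c_j)^3\Big)^{1/4}\Big(\int q^cw^4\Big)^{1/4}\nu(dc). \tag{A.5}$$

Averaging over the random blocks,

$$\mathbb E\int(Q_j^c)^3=\prod_{i=1}^d\Big(1+\frac1k\Big(\int(q^c_i)^3-1\Big)\Big)\le e.$$

By Minkowski's and Jensen's inequalities, $(\mathbb E S^2)^{1/2}\le ke^{1/4}(\int qw^4)^{1/4}$. That is, $\mathbb E S^2\le\sqrt e\,k^2V_4(q)$. The estimator is unbiased for each choice of blocks, so its variance is the mean of the conditional variances. Finally, $4\sqrt e<7$.

(iii) The vector $k^{-1/2}\sum_j\Phi_d^{-1}(x_j)$ is standard normal, so $\mu$, $\kappa$ and $V_4(q)$ are unchanged. The shift $q_{\boldsymbol\theta}$ becomes $\prod_jq_{\boldsymbol\theta/\sqrt k}(x_j)$. Each factor has third moment $e^{3\|\boldsymbol\theta\|^2/k}\le e$, and (A.5) applies.

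(iv) The integrands $\Psi$ and $\Psi+h$ have the same symmetrization. Symmetrization preserves the mean. It increases neither $S$ nor $\kappa$, since both are seminorms invariant under the reflection. Now apply the above bounds on $S$ to $\Psi+h$. $\square$

**Proof of Theorem 4.3.** Here $C$ denotes constants that depend only on $b$. Since $K\ge2$, constant factors can be absorbed into $K^C$. We write $\langle\cdot\rangle$ for the uniform average over table indices, and $\|\cdot\|$ for the associated $L^2$ norm. Every column has length at least $M_0\ge bk$, since $M_1\ge M_0$ when $n\ge(kJK/\delta)^C$.

*Step 1: good tables.* Fix $t$, and put $q:=q^{(t)}$ and $w:=\pi_t/q$. Then $\int qw=1$ and $\int qw^4\le K^4$. Call a table *good* for $\Psi_t$ if

$$T[q]\in[1/2,2],\qquad T[qw]\in[1/2,2],\qquad T[qw^3]\le3K^3 .$$

By Lemma A.1 (ii) and Chebyshev's inequality, each of the first two conditions fails with probability at most $8bkK^2/M_0$.

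For the third, split at $w=\tau K$. By Markov's inequality, $T[qw^3\mathbb 1(w>\tau K)]$ exceeds $K^3$ with probability at most $1/\tau$. The remaining part has mean at most $K^3$. Since $\int qw^6\mathbb 1(w\le\tau K)\le\tau^2K^6$, it exceeds $2K^3$ with probability at most $2bk\tau^2/M_0$. Taking $\tau=M_0^{1/3}$ shows that a table is bad with probability at most $CkK^2M_0^{-1/3}$.

On a good table, normalize by $\overline q_j:=q_j/\langle q_j\rangle\in[1/B,B]$, $\overline q:=\prod_j\overline q_j$ and $\overline\pi:=qw/T[qw]$. Then $\overline\pi/\overline q\le4w$, and therefore

$$\langle\overline q\,(\overline\pi/\overline q)^3\rangle\le(8K)^3. \tag{A.6}$$

*Step 2: accurate weights give a good proposal.* Define the error of column $j$ by $e_j:=\|\sqrt{\rho_j}-\sqrt{\overline q_j}\|^2$. Since

$$\|\sqrt{r_j}-\sqrt{\rho_j}\|=\big|1-\|\sqrt{\rho_j}\|\big|\le\sqrt{e_j},$$

we have $\|\sqrt{r_j}-\sqrt{\overline q_j}\|^2\le4e_j$.

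The ratio $x:=\overline q_j/r_j$ lies in $[0,B^3]$, and on this interval $x^4-1-4(x-1)\le C(\sqrt x-1)^2$. Averaging against $r_j$ gives $\langle\overline q_j^4/r_j^3\rangle\le1+Ce_j$. Hölder's inequality and (A.6) now give

$$\chi:=\langle\overline\pi^2/r\rangle\le(8K)^2\langle\overline q^4/r^3\rangle^{1/3}\le(8K)^2\exp\Big(C\sum_je_j\Big). \tag{A.7}$$

*Step 3: one update.* Condition on the tables and on all earlier draws. Suppose that the table is good and that $\chi\le\Lambda/B$. We claim that, except with probability $2\Lambda B^2k^3/M$, the updated weights satisfy

$$\sum_{j\in I}e_j\le E_0:=9+6\ln(8K). \tag{A.8}$$

The update (3.1) is unchanged if we rescale to $y_i=\overline\pi(a^i)/r(a^i)$, which has mean $1$ and second moment $\chi$. Let $N':=\Lambda|I|M$, let $\overline y$ be the average of the $y_i$, and put

$$\widetilde\pi_j(m):=\frac M{N'}\sum_iy_i\,\mathbb 1(a^i_j=m).$$

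This is unbiased for the marginal density $\overline\pi_j$ of $\overline\pi$, and $\mathbb E\|\widetilde\pi_j-\overline\pi_j\|^2\le M\chi/N'$.

Let $g:=\sqrt\Pi$. Both $g(x)$ and $g(e^x)$ are Lipschitz in $x$ with constant $\sqrt B/2$. The new weights satisfy $\sqrt{\rho_j}=g(\widetilde\pi_j/\overline y)$, so $\sum_{j\in I}e_j\le3(Q_1+Q_2+Q_3)$, where

$$Q_1:=\sum_{j\in I}\|g(\widetilde\pi_j/\overline y)-g(\widetilde\pi_j)\|^2,\quad Q_2:=\sum_{j\in I}\|g(\widetilde\pi_j)-g(\overline\pi_j)\|^2,\quad Q_3:=\sum_{j\in I}\big\|g(\overline\pi_j)-\sqrt{\overline q_j}\big\|^2 .$$

By Chebyshev's inequality, $|\overline y-1|\le(B|I|)^{-1/2}\le1/2$ except with probability $B|I|\chi/N'\le1/M$. In that case $Q_1\le B|I|(\ln\overline y)^2/4\le1$.

Next, $\mathbb EQ_2\le B|I|M\chi/(4N')\le1/4$. Changing one draw alters at most two values of each $\widetilde\pi_j$, and so changes $Q_2$ by at most $2B|I|/M$. The Efron–Stein inequality gives $\operatorname{Var}Q_2\le\Lambda B^2k^3/M$, which also bounds $\mathbb P(Q_2>2)$.

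Finally, $\Pi$ moves $\overline\pi_j$ towards $\overline q_j$, and relative entropy dominates the squared Hellinger distance. Relative entropy with respect to a product law is also at least the sum of the marginal relative entropies. With Jensen's inequality and (A.6), these facts give

$$Q_3\le\sum_j\mathrm{KL}(\overline\pi_j\,\|\,\overline q_j)\le\mathrm{KL}(\overline\pi\,\|\,\overline q)\le\ln\langle\overline\pi^2/\overline q\rangle\le2\ln(8K).$$

This proves (A.8). The bound $E_0$ does not depend on the error before the update, so errors do not accumulate.

*Step 4: consecutive proposals are close.* Let primes refer to level $t-1$, with $q^{(0)}:=1$. Assumption 2.2 and two applications of the Cauchy–Schwarz inequality give

$$K^{-2}\le\Big(\int\sqrt{qq'ww'}\Big)^2\le\int\sqrt{qq'}\cdot\int\sqrt{qq'}\,ww'\le K^2\int\sqrt{qq'} .$$

Put $\Delta_j:=\int(\sqrt{q_j}-\sqrt{q'_j})^2$. Since $\int\sqrt{qq'}=\prod_j(1-\Delta_j/2)$, we obtain $\sum_j\Delta_j\le8\ln K$.

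The same sum with the integrals replaced by pilot-table averages has variance at most $kb^2/M_0$. It is thus at most $8\ln K+1$, except with probability $kb^2/M_0$. For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$, and here $\|\sqrt{q_j}\|^2\ge1/b$. Outside the exceptional event, therefore,

$$\sum_j\big\|\sqrt{\overline q_j}-\sqrt{\overline q'_j}\big\|^2\le4b(8\ln K+1). \tag{A.9}$$

*Step 5: induction over the updates.* Suppose that all tables used are good, that (A.9) holds at every level, and that all earlier updates satisfied (A.8).

Before an update in line (F), the total error is at most $2E_0+8b(8\ln K+1)$. Before an update in line (G), it is at most $3E_0$. Indeed, the pilot columns contribute at most $E_0$, and so does each of the two children. At a leaf, the single column with unit weights contributes at most $2$.

In both cases (A.7) gives $\chi\le K^C$. Choose $C_1$ so that this is at most $\Lambda/B$. Step 3 then applies to the next update.

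There are at most $3J+4k$ possible failures, each of probability at most $(kK)^CM_0^{-1/3}$. Choose $C_2$ so that these sum to at most $\delta$, and let $\mathcal E$ be the event that none occurs.

*Step 6: cost and error.* Line (F) makes $J\Lambda kM_0$ evaluations, which is at most $n/2$ when $n\ge(kJK/\delta)^C$. The node sizes sum to at most $k(1+\lceil\log_2k\rceil)$, so lines (G) and (H) make at most $n/2$ evaluations.

Given everything before line (H), the density $r$ is positive and $\widetilde\mu(n)$ has mean $T[\Psi]$, taken on the main table. Hence the estimator is unbiased.

The event $\mathcal E$ is determined before line (H). On it, $\langle\Psi^2/r\rangle\le4\Lambda(\int|\Psi|)^2$. With Lemma A.1 (ii), this gives

$$\mathbb E\big[(\widetilde\mu(n)-\mu)^2\mathbb 1_{\mathcal E}\big]\le\Big(\frac{2bkK^2}{M_1}+\frac{4\Lambda}{kM_1}\Big)\Big(\int|\Psi|\Big)^2 .$$

The result follows from $1/M_1\le4\Lambda k(2+\lceil\log_2k\rceil)/n$. $\square$

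**Proof of Theorem 4.4.** The upper bound follows from Theorem 4.1. For the lower bound we use integrands $\Psi=c\prod_j\mathbb 1_{E_j}(x_j)$. If $E_j$ has measure $p_j$, then

$$\mu=c\prod_jp_j,\qquad S_j=\mu\sqrt{(1-p_j)/p_j},\qquad\kappa\le c. \tag{A.10}$$

Fix $\eta\in(0,1)$. Take $A$ so large that $p_j:=(1+A^2a_j^2)^{-1}\le\eta$ for all $j$, and choose $c$ so that $\mu=(1-\eta)/A$. Then $S_j=(1-\eta)a_j$.

For $\theta$ near zero, let $p_j(\theta)$ solve $p_j'=\sqrt{p_j}\,(1-p_j)$ with these initial values, and put $\psi(\theta):=c\prod_jp_j(\theta)$. Then

$$\psi'(0)=(1-\eta)\sum_ja_j\sqrt{1-p_j}>(1-\eta)^2\sum_ja_j .$$

Choose a closed interval around zero on which $\psi'\ge(1-\eta)^2\sum_ja_j$ and the values $S_j$ in (A.10) stay below $(1-\eta/2)a_j$. Give $\theta$ a smooth prior supported there, with finite information $\mathcal I_0$.

Divide each block cube into $D$ cells of equal measure. Given $\theta$, label the cells independently, a cell of block $j$ receiving $1$ with probability $p_j(\theta)$ and $0$ otherwise. Let $E_j$ be the union of the cells of block $j$ labelled $1$.

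Consider any algorithm with budget $n$. Project its output onto $[0,c]$, which cannot increase its error on these integrands, and condition on its internal randomness. Answer each query by revealing the labels of the queried cells in the order $j=1,2,\dots$, stopping at the first zero. This determines the value of $\Psi$, and it reveals at most one new zero per query.

Let $N_j$ be the number of distinct labels revealed in block $j$. The score of the transcript is a sum of martingale differences, one for each new label. Hence

$$\mathcal I(\theta)=\sum_j\mathbb E_\theta[N_j]\,\frac{(p_j')^2}{p_j(1-p_j)}=\sum_j(1-p_j)\,\mathbb E_\theta[N_j]\le n,$$

because the last sum is the expected number of revealed zeros. By the van Trees inequality, the output $\widehat\mu$ satisfies, for every $D$,

$$\mathbb E\big(\widehat\mu-\psi(\theta)\big)^2\ge\frac{(1-\eta)^4(\sum_ja_j)^2}{n+\mathcal I_0}. \tag{A.11}$$

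Now let $D\to\infty$ with $n$ fixed. The measure of $E_j$ minus $p_j(\theta)$ tends to zero in probability. So does $\int\Psi-\psi(\theta)$, and $\Psi$ belongs to the class with $\kappa_0=c$ with probability tending to one. All errors are bounded by $c$. The right side of (A.11) is therefore a lower bound for $\mathcal R_n(\mathbf a,c)$. Let $n\to\infty$ and then $\eta\downarrow0$. $\square$

**Proof of Theorem 4.5.** Let $\boldsymbol\theta$ be uniform on the sphere of radius $\sqrt H$. Fix a step $t$ in (2.2), and condition on the randomness used before it. Each earlier evaluation reveals $\langle\boldsymbol\theta,\mathbf z\rangle$ for a vector $\mathbf z$ determined by the previous answers. Orthonormalize these vectors, and reveal further orthonormal directions until there are $n$. Let $\mathcal G$ be the resulting $\sigma$-field.

By induction and rotation invariance, the unrevealed component of $\boldsymbol\theta$ is, after each revelation, conditionally uniform on a sphere in the orthogonal complement. The revealed coordinates thus have the law of $n$ fixed coordinates. The final radius $R$ has a law that depends only on $n$, $d$ and $H$, with $R^2\le H$ and $\mathbb E(H-R^2)=nH/d$.

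Given $\boldsymbol\theta$ and the past, the $t$-th ratio in (2.2) has mean $1$ and variance $\int(q_{\boldsymbol\theta}+h_t-q_t)^2/q_t$. Since $h_t$ and $q_t$ are $\mathcal G$-measurable, the conditional expectation of this variance given $\mathcal G$ is at least

$$\int\frac{\operatorname{Var}(q_{\boldsymbol\theta}(\mathbf u)\mid\mathcal G)}{q_t(\mathbf u)}\,d\mathbf u\ge G^2,\qquad G:=\int\operatorname{Var}(q_{\boldsymbol\theta}(\mathbf u)\mid\mathcal G)^{1/2}d\mathbf u .$$

Let $m$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^{d-n}$. Let $Z$ be standard normal in $\mathbb R^{d-n}$ and independent of $R$. Integrating out the revealed directions gives

$$\mathbb EG=\mathbb E\Big[e^{-R^2/2}\big(m(2R\|Z\|)-m(R\|Z\|)^2\big)^{1/2}\Big],$$

which depends neither on $t$ nor on the scheme.

As $n/d\to0$, we have $R^2\to H$ and $\|Z\|^2/(d-n)\to1$ in probability, while $m(x\sqrt{d-n})\to e^{x^2/2}$ locally uniformly. Fatou's lemma gives $\liminf\mathbb EG\ge(e^H-1)^{1/2}$.

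The centered ratios in (2.2) are martingale differences, and $\sum_tc_t^2\ge1/n$. The average over $\boldsymbol\theta$ of $n\operatorname{Var}(\widehat\mu)$ is therefore at least $(\mathbb EG)^2$. $\square$

## Appendix B. Technical notes

### B.1. Why the construction needs both techniques

With equal sample sizes in line (D), the leading term $4S^2$ would become $4k\sum_j\int s_j^2$. By the Efron–Stein inequality, this is at least $4k\sigma^2$.

Without the control variate, averaging over $N$ uniform settings of the other blocks would contribute the variance $N^{-1}\operatorname{Var}(\int\Psi\,dx_j)$. Estimating $s_j$ consistently at each setting requires $N=o(n)$, so this contribution would in general dominate $1/n$. The table reduces it by a factor of order $M$, as (A.1) shows.

### B.2. The remainder cannot be omitted

Halve each block cube, and let $\Psi$ be a random sign times the indicator of one of the $2^k$ resulting boxes, chosen uniformly. Then $|\mu|=2^{-k}$ and $S=k|\mu|$.

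With $n=2^{k-1}$ evaluations, any algorithm sees only zeros with probability at least $1/2$, and then has no information about the sign. For one of these integrands, $n$ times its mean squared error is thus at least $2^{k-2}\mu^2$, whereas $4S^2=4k^2\mu^2$.
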